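# A speed limit for weighted wavelet estimators based on stationary negatively dependent samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far negative dependence can accelerate the linear wavelet density estimator when the $n$ observations receive arbitrary deterministic weights with sum one. For every strictly stationary negatively dependent sequence with a bounded density on $[0,1]$, the integrated variance of the level-$j$ estimator, and even of its primitive, is at least of order $2^jn^{-3}\ln(n/2^j)$ for all large $j$ and $n\ge 2^{j+1}$. Stationarity alone gives no such bound. For densities bounded away from zero, the bound for the primitive is attained. This determines the best $L^2$ rate of the resulting distribution function estimators on Besov balls $B^s_{r,q}$ ($r\ge2$) of such densities. For the density itself, we find the best rate among schemes that estimate the coarse coefficients optimally.

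**Keywords:** Wavelet estimator; Negative dependence; Lower bound; Tapering; Besov space

## 1 Introduction

A sequence $(X_i)$ is called negatively dependent (ND) when, for each finite index set $S$ and all real $x_i$,

$$\mathbf P(X_i\le x_i,\ i\in S)\le\prod_{i\in S}\mathbf P(X_i\le x_i),\qquad \mathbf P(X_i> x_i,\ i\in S)\le\prod_{i\in S}\mathbf P(X_i> x_i).$$

For independent samples, the rates of wavelet density estimators go back to Donoho et al. [7], and the integrated variance at level $j$ has order $2^j/n$. Doosti and Chaubey [8] and Xu [20] state the same convergence rates for ND samples. The argument in [20] splits the scaling function into two monotone parts. We borrow that splitting but not the resulting bounds, whose proof treats the monotone parts as square integrable, which they are not.

In simulation, negative dependence is introduced on purpose, to do better than independence. Owen [16] showed that scrambled nets integrate smooth functions of $d$ variables with variance $O(n^{-3}\ln^{d-1}n)$. A random pair of points from a scrambled $(0,m,d)$-net is negatively orthant dependent [11, 19]. Ben Abdellah et al. [3] obtained mean integrated squared error $O(n^{-4/3})$ for a kernel estimator built on a univariate stratified sample. These are upper bounds for particular designs, and the higher order nets of Dick [6] show that $n^{-3}$ is no barrier for general random points.

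This leads to the question opposite to that of [20]: *how fast can a wavelet estimator converge along the most favourable stationary ND sequence?* Tapering can change the order of the variance of a stationary average [1, 5], so we allow all deterministic weights with sum one. Our answer has three parts.

- For every stationary ND sequence with a bounded density on $[0,1]$, the integrated variance at a level $2^j\le n$ is at least $c2^j/n^3$. Thus $n$ such observations are never worth more than order $n^3$ independent ones to this estimator.
- For a fixed sequence and large $j$, a further factor $\ln(n/2^j)$ is unavoidable. The bound holds already for the primitive of the estimator, where it is attained if the density is bounded away from zero.
- On Besov balls with $r\ge2$ and $f\ge\frac12$, the best squared $L^2$ risk of these estimators for the distribution function has exact order $(\ln n/n^3)^{\frac{2s+2}{2s+3}}$. For the density we attain $(\ln n/n^3)^{\frac{2s}{2s+3}}$, which is optimal among schemes whose coarse coefficients have the least possible order of variance.

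We also show that if the density may vanish, the best rate over all copulas and all estimators is $n^{-\frac{2s}{s+1}}$.

Throughout, densities live on $[0,1]$ and stationary means strictly stationary. We write $x\lesssim y$ or $y\gtrsim x$ if $x\le Cy$ with $C$ independent of the sample size, the levels and the weights, and $x\sim y$ if both directions hold. Two known results will be used.

**Theorem 1.1** (Cohen et al. [4]) *For each integer $t\ge2$ there are $J\ge0$, $R\ge1$ and functions $\phi_{j,k},\psi_{j,k}\in C^t[0,1]$ $(j\ge J,\ 0\le k<2^j)$ with the following properties.*

(i) *For each $l\ge J$, the system $\{\phi_{l,k}\}\cup\{\psi_{j,k}:j\ge l\}$ is an orthonormal basis of $L^2[0,1]$. The spans of $\{\phi_{l,k}\}_k$ increase with $l$ and contain all polynomials of degree at most $t$.*

(ii) *Both $\phi_{j,k}$ and $\psi_{j,k}$ vanish where $|2^jx-k|>R/2$, and their derivatives of order $\nu\le t$ are $O(2^{j(\nu+1/2)})$.*

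(iii) *Apart from boundedly many $k$ at each level, $\psi_{j,k}(x)=2^{j/2}\psi(2^jx-k)$ for one compactly supported $\psi$ with $\int\psi=0$.*

**Theorem 1.2** (Hoeffding's identity, see Lehmann [10]) *If $X,Y$ take values in $[0,1]$ and $g\in C^1[0,1]$, then*

$$\operatorname{Cov}(g(X),g(Y))=\iint g'(x)g'(y)\big[\mathbf P(X\le x,Y\le y)-\mathbf P(X\le x)\mathbf P(Y\le y)\big]dx\,dy .$$

With $\alpha_{j,k}=\int f\phi_{j,k}$ and $\beta_{j,k}=\int f\psi_{j,k}$, we equip the Besov space $B^s_{r,q}[0,1]$, $0<s<t$, with the norm

$$\|f\|_{srq}=\|\alpha_{J\cdot}\|_r+\big\|\{2^{j(s+\frac12-\frac1r)}\|\beta_{j\cdot}\|_r\}_{j\ge J}\big\|_q .$$

Let $P_j$ be the orthogonal projection onto the span of $\{\phi_{j,k}\}_k$. Its kernel vanishes for $|x-y|>R2^{-j}$, and its $\nu$th derivative in $x$ is $O(2^{j(\nu+1)})$. Subtracting from $g$ its Taylor polynomial of degree $\nu$ at $x$ gives

$$|(P_jg-g)^{(\nu)}(x)|\le C_02^{-j}\sup_{|y-x|\le R2^{-j}}|g^{(\nu+1)}(y)|,\qquad \nu=0,1,\quad g\in C^2[0,1].\tag{1}$$

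Likewise, $T_{j,z}:=P_j1_{[0,z]}$ satisfies

$$T_{j,z}(x)=1_{[0,z]}(x)\ \text{ for }|x-z|>R2^{-j},\qquad \|T_{j,z}^{(\nu)}\|_\infty\lesssim2^{j\nu}\quad(\nu\le2).\tag{2}$$

## 2 Lower bounds

In this section $(X_i)$ is a stationary ND sequence with density $f\le A$ and distribution function $F$. Only the inequalities for pairs will be needed.

Let $w_1,\dots,w_n$ be real numbers with sum one, and put $w_i=0$ for other $i$. They may depend on $n$, on $j$ and on the law of the sequence. Define

$$\hat f_j=\sum_k\hat\alpha_{j,k}\phi_{j,k},\qquad \hat\alpha_{j,k}=\sum_{i=1}^nw_i\phi_{j,k}(X_i),\qquad \hat F_j(z)=\int_0^z\hat f_j .$$

The choice $w_i=1/n$ gives the linear estimator of [20], adapted to the interval. With $\Delta_j=\hat F_j-\mathbf E\hat F_j$, set

$$V_j=\mathbf E\|\hat f_j-P_jf\|_2^2,\qquad W_j=\mathbf E\|\Delta_j\|_2^2,\qquad Q(g)=\operatorname{Var}\Big(\sum_iw_ig(X_i)\Big).$$

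The first lemma needs no assumption on the dependence.

**Lemma 2.1** *For $g\in C^1[0,1]$ and $J\le l\le j$,*

$$Q(P_jg)=\mathbf E\Big(\int_0^1 g'\Delta_j\Big)^2\le\|g'\|_2^2W_j,\qquad W_j=\int_0^1Q(T_{j,z})\,dz,\tag{3}$$

$$V_l\le V_j,\qquad W_l\lesssim W_j\le V_j,\qquad W_j\lesssim W_l+4^{-l}V_j.\tag{4}$$

*Proof* Put $u_j=\hat f_j-P_jf=\Delta_j'$. For every $g\in L^2$,

$$\int gu_j=\sum_iw_i\big[P_jg(X_i)-\mathbf EP_jg(X_i)\big].$$

Taking $g=1$ shows $\Delta_j(1)=0$. Integration by parts then gives the first part of (3), and $g=1_{[0,z]}$ gives the second.

Clearly $W_j\le V_j$. Since $u_l=P_lu_j$, we have $V_l\le V_j$ and

$$\Delta_l(z)=-\int T_{l,z}'\Delta_j,\qquad \Delta_j(z)-\Delta_l(z)=\int(1_{[0,z]}-T_{l,z})u_j .$$

By (2) and Young's inequality, $\|\Delta_l\|_2\lesssim\|\Delta_j\|_2$ and $\|\Delta_j-\Delta_l\|_2\lesssim2^{-l}\|u_j\|_2$. □

For $k\ge1$ and $g\in C^1[0,1]$, define

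$$\rho_k(x,y)=F(x)F(y)-\mathbf P(X_1\le x,X_{1+k}\le y)\ge0,\qquad \gamma_k(g)=\iint g'(x)g'(y)\rho_k(x,y)\,dx\,dy .$$

By Theorem 1.2, $\gamma_k(g)=-\operatorname{Cov}(g(X_1),g(X_{1+k}))$. Let $\tau_kw$ denote the shift of $w$ by $k$, and let $\mathrm{id}(x)=x$.

The summability in the next lemma is classical (see Newman [13]). Writing a variance as a Dirichlet form is familiar from determinantal processes (see Ghosh and Krishnapur [9]).

**Lemma 2.2** *The limit $\sigma^2(g)=\lim_N N^{-1}\operatorname{Var}\sum_{i\le N}g(X_i)$ exists for $g\in C^1[0,1]$, and $\sigma$ is a seminorm with $\sigma(g)\le\|g'\|_\infty$. Moreover,*

$$Q(g)=\sigma^2(g)\|w\|_2^2+\iint g'(x)g'(y)M(x,y)\,dx\,dy,\tag{5}$$

*where*

$$M:=\sum_{k\ge1}\|w-\tau_kw\|_2^2\,\rho_k\ \ge\ \frac1{2n^3}\sum_{k\ge1}\min(k,n)^2\rho_k .\tag{6}$$

*Finally, for every nonnegative $b\in C^1[0,1]$ and every integer $m\ge1$,*

$$\sigma^2(b)+2\sum_{k\ge m}\gamma_k(b)\ \ge\ \mathbf Eb^2(X_1)-2m\big(\mathbf Eb(X_1)\big)^2.\tag{7}$$

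*Proof* We have $\gamma_k(\mathrm{id})\ge0$ and

$$0\le N^{-1}\operatorname{Var}\sum_{i\le N}X_i=\operatorname{Var}X_1-2\sum_{k<N}(1-k/N)\gamma_k(\mathrm{id}).$$

Hence $2\sum_k\gamma_k(\mathrm{id})\le\operatorname{Var}X_1\le\frac14$. As $|\gamma_k(g)|\le\|g'\|_\infty^2\gamma_k(\mathrm{id})$, the limit exists, and

$$\sigma^2(g)=\operatorname{Var}g(X_1)-2\sum_{k\ge1}\gamma_k(g)\le\|g'\|_\infty^2 .\tag{8}$$

Being a limit of seminorms, $\sigma$ is a seminorm. Inserting (8) into

$$Q(g)=\|w\|_2^2\operatorname{Var}g(X_1)-2\sum_k\gamma_k(g)\langle w,\tau_kw\rangle$$

gives (5).

Let $l=\lceil n/k\rceil\le2n/\min(k,n)$. The supports of $w$ and $\tau_{lk}w$ are disjoint, so

$$\sqrt2\|w\|_2=\|w-\tau_{lk}w\|_2\le l\|w-\tau_kw\|_2 .$$

Together with $\|w\|_2^2\ge1/n$, this proves (6).

By (8), the left side of (7) equals $\operatorname{Var}b(X_1)+2\sum_{1\le k<m}\operatorname{Cov}(b(X_1),b(X_{1+k}))$. Since $b\ge0$, each covariance is at least $-(\mathbf Eb(X_1))^2$. □

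In particular, for nondecreasing $g\in C^1[0,1]$ and $1\le m\le n$,

$$Q(g)\ge\frac{\sigma^2(g)}n+\frac{m^2}{2n^3}\sum_{k\ge m}\gamma_k(g).\tag{9}$$

To exploit this we need steep monotone functions in the range of $P_j$. The projection does not preserve monotonicity in general, but it does so for steps with heavy tails. Put

$$H=\max(R,2eC_0)\,2^{-j},\qquad \kappa_z(x)=\frac{H}{H^2+(x-z)^2}\quad(z\in\mathbb R),$$

$$g_z=P_j\Big[\arctan\frac{\cdot-z}H\Big],\qquad b_z=P_j[H\kappa_z].$$

**Lemma 2.3** *On $[0,1]$ we have $g_z'\ge\frac12\kappa_z$, $\ \frac12H\kappa_z\le b_z\le\frac32H\kappa_z$ and $|b_z'|\le8g_z'$. Furthermore,*

$$\int_{\mathbb R}Q(g_z)\,dz\le\pi^2W_j,\qquad\int_{\mathbb R}Q(b_z)\,dz\le\pi^2W_j .$$

*Proof* The derivative of the arctangent above is $\kappa_z$, and $|\kappa_z'|\le\kappa_z/H$, $|\kappa_z''|\le6\kappa_z/H^2$. The first of these bounds gives $\kappa_z(y)\le e\kappa_z(x)$ for $|x-y|\le H$. Hence (1) yields

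$$|g_z'-\kappa_z|\le\tfrac12\kappa_z,\qquad|b_z-H\kappa_z|\le\tfrac12H\kappa_z,\qquad|b_z'-H\kappa_z'|\le3\kappa_z,$$

and the pointwise claims follow. By (3), both $Q(g_z)$ and $Q(b_z)$ are at most $\mathbf E(\int\kappa_z|\Delta_j|)^2$. Now apply Young's inequality with $\int_{\mathbb R}\kappa_0=\pi$. □

**Theorem 2.1** *There is $c>0$, depending only on $A$ and the wavelets, such that for every stationary ND sequence with density $f\le A$, all weights, and all $j\ge J$ with $2^j\le n$,*

$$V_j\ge W_j\ge c\,\frac{2^j}{n^3}.$$

*Proof* Let $m=\lfloor(72\pi AH)^{-1}\rfloor$. If $m=0$, then $2^j$ is bounded. In that case (3), (8) and (9), the last with the sum over all $k\ge1$, give

$$W_j\ge Q(\mathrm{id})\ge\frac{\operatorname{Var}X_1}{4n^3}\ge\frac1{48A^2n^3}.$$

Otherwise $m\sim2^j$ and $m\le n$. By Lemma 2.3,

$$\int\mathbf Eb_z^2(X_1)\,dz\ge\frac{\pi H}8,\qquad\int(\mathbf Eb_z(X_1))^2dz\le\frac94\pi^2AH^2 .$$

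So (7) shows

$$\frac{\pi H}{16}\le\int\Big[\sigma^2(b_z)+2\sum_{k\ge m}\gamma_k(b_z)\Big]dz .\tag{10}$$

Write $b_z=(b_z+8g_z)-8g_z$, a difference of nondecreasing functions. Applying (9) to each part gives $\sigma^2(b_z)\lesssim n[Q(b_z)+Q(g_z)]$. Also $\gamma_k(b_z)\le64\gamma_k(g_z)$, so (9) gives $\sum_{k\ge m}\gamma_k(b_z)\lesssim n^3m^{-2}Q(g_z)$.

Substituting these into (10) and using Lemma 2.3, we get $H\lesssim n^3m^{-2}W_j$. This is the claim, since $Hm^2\sim2^j$. □

Theorem 2.1 allows the sequence to be tailored to $n$ and $j$. A single sequence loses a logarithm in addition, because every scale contributes, as in Roth's theorem on irregularities of distribution [17]. Put

$$\delta_{j,n}=\frac{2^j}{n^3}\ln\frac n{2^j}\qquad(n\ge2^{j+1}).$$

**Lemma 2.4** *If $\sigma$ vanishes on $C^2[0,1]$, then for $n\ge2^{j+1}$,*

$$\iint_{|x-y|\le2^{-j}}M(x,y)\,dx\,dy\gtrsim2^{-j}\delta_{j,n}.$$

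*Proof* Fix a smooth $\chi\ge0$ supported in $[0,1]$ with $\int\chi^2=1$, so that $\int\chi\le1$. Given $m\ge1$, let $h=1/(4Am)$ and $\chi_z(x)=\chi((x-z)/h)$. Then

$$\int\mathbf E\chi_z^2(X_1)\,dz=h,\qquad\int(\mathbf E\chi_z(X_1))^2dz\le Ah^2,$$

$$\int|\chi_z'(x)\chi_z'(y)|\,dz\le h^{-1}\|\chi'\|_2^2\,1_{\{|x-y|\le h\}}.$$

Apply (7) to $\chi_z$ and integrate over $z$. Since $h\le1/m$,

$$\sum_{k\ge m}\iint_{|x-y|\le1/m}\rho_k\ \ge\ \frac{h^2}{4\|\chi'\|_2^2}\ \gtrsim\ m^{-2}.$$

Now use $\min(k,n)^2=\sum_{m=1}^n(2m-1)1_{\{k\ge m\}}$ in (6), and keep only the terms with $m\ge2^j$:

$$\iint_{|x-y|\le2^{-j}}M\gtrsim n^{-3}\sum_{m=2^j}^n\frac1m\ge n^{-3}\ln\frac n{2^j}.\qquad\square$$

**Theorem 2.2** *For every stationary ND sequence with a bounded density on $[0,1]$, there are $j_*\ge J$ and $c>0$ such that, for all $j\ge j_*$, all $n\ge2^{j+1}$ and all weights,*

$$V_j\ge W_j\ge c\,\delta_{j,n}\qquad\text{and}\qquad V_{j_*}^2V_j\ge c\,\delta_{j,n}^3 .\tag{11}$$

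*Proof* Suppose first that $\sigma(b)>0$ for some $b\in C^2[0,1]$. With $\lambda=1+\|b'\|_\infty$, write $b=(b+\lambda\,\mathrm{id})-\lambda\,\mathrm{id}$. One of the two parts, say $g$, has $\sigma(g)>0$, and $g'\ge1$.

By (1) and Lemma 2.2, there is $j_*$ such that $P_jg$ is increasing and $\sigma(P_jg)\ge\sigma(g)/2$ for $j\ge j_*$. Then (3) and (9) give $V_j\ge W_j\gtrsim1/n$ for all these $j$. This implies (11), because $\delta_{j,n}\le n^{-2}$.

Suppose now that $\sigma$ vanishes on $C^2[0,1]$, and take $j_*=J$. By the convolution rule for Cauchy densities,

$$\int_{\mathbb R}\kappa_z(x)\kappa_z(y)\,dz=\frac{2\pi H}{4H^2+(x-y)^2}\ge\frac1H\qquad\text{for }|x-y|\le H.$$

As $M\ge0$, formula (5) and Lemmas 2.3 and 2.4 give

$$\pi^2W_j\ge\int Q(g_z)\,dz\ge\frac1{4H}\iint_{|x-y|\le2^{-j}}M\gtrsim\delta_{j,n}.$$

For the product bound we imitate the proof of Nash's inequality [12]. By (2), $\int|T_{l,z}'(x)T_{l,z}'(y)|\,dz\lesssim2^l$. Using (3), (5) and $M\ge0$ once more, we obtain for every $l\ge J$

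$$W_l\lesssim2^l\iint M=2^lQ(\mathrm{id})\le2^lV_J.\tag{12}$$

Therefore

$$W_j\lesssim2^lV_J+4^{-l}V_j\qquad\text{for all }l\ge J.$$

For $l\le j$ this follows from (4) and (12), and for $l>j$ from (12) at level $j$. Since $V_j\ge V_J>0$, we may choose $l\ge J$ with $2^l\sim(V_j/V_J)^{1/3}$. Then $\delta_{j,n}^3\lesssim W_j^3\lesssim V_J^2V_j$. □

*Remark 2.1* The limit is caused by negative dependence. Let $\langle v\rangle$ be the distance from $v$ to $\mathbb Z$, let $\omega$ be the golden ratio, and let $\Theta$ be uniform on $[0,1]$. The sequence $X_i=2\langle\Theta+i\omega\rangle$ is stationary with uniform marginals.

By (2), the $m$th Fourier coefficient of $v\mapsto T_{j,z}(2\langle v\rangle)$ is $O(2^jm^{-2})$. The Fourier transform of the weights (13) below is $O(\min\{1,(n\langle v\rangle)^{-2}\})$. For $N\le m<2N$, the points $m\omega$ lie modulo one at distance $\gtrsim1/N$ from each other and from $0$. Summing over dyadic $N$ gives

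$$W_j\lesssim4^j\sum_{m\ge1}m^{-4}\min\{1,(n\langle m\omega\rangle)^{-4}\}\lesssim4^j\Big(\sum_{N\le n}n^{-4}+\sum_{N>n}\frac1{nN^3}\Big)\lesssim\frac{4^j\ln n}{n^4}.$$

This violates the conclusions of both theorems when $2^j\le n^\eta$ with $\eta<1$ and $n$ is large.

*Remark 2.2* A thresholding estimator adds to $\hat f_{j_0}$ a combination of the $\psi_{j,k}$ with $j\ge j_0$. Its squared $L^2$ risk is therefore at least $V_{j_0}$, and both theorems apply to it at level $j_0$.

## 3 Upper bounds

To show that Theorem 2.2 is sharp, we use a random $(0,1)$-sequence in base 2, in the sense of Niederreiter [14], with a random origin. Describing dyadic nets by independent binary swaps is a known device (see Ahmed and Wonka [2]), and our variance calculation follows the Haar analysis of Owen [15, 16].

Take independent fair bits $\theta_0,\theta_1,\dots$. The *blocks* of level $l$ are the sets

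$$\sum_{m<l}\theta_m2^m+2^lk+\{0,\dots,2^l-1\},\qquad k\in\mathbb Z.$$

For $l\ge1$, each is the union of two blocks of level $l-1$. The *cells* of level $l$ are the $2^l$ open dyadic subintervals of $(0,1)$ of length $2^{-l}$.

We assign to each $i\in\mathbb Z$ nested cells $D_l(i)$, in such a way that each block of level $l$ is mapped bijectively onto the cells of level $l$. Start with $D_0(i)=(0,1)$. Given a block of level $l$ and a cell $D$ of level $l-1$, exactly two indices $i,i'$ of the block have $D_{l-1}(i)=D_{l-1}(i')=D$. Call them a *pair*. A new fair coin decides which of them receives the left half of $D$, and the other receives the right half.

Let $U_i^*$ be the point to which the cells $D_l(i)$ shrink. Let $\mathcal F_l$ be generated by the blocks and the coins of levels at most $l$. Write $\bar g(D)$ for the mean of $g$ over $D$, and define $d_D(g)$ so that the means over the right and left halves are $\bar g(D)\pm d_D(g)$.

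**Lemma 3.1** *The sequence $(U_i^*)$ is stationary and ND, with uniform marginals.*

*Proof* The offset of the level-$l$ blocks is uniform modulo $2^l$, so the law of the block system is shift invariant. This gives stationarity. Each binary digit of $U_i^*$ is decided by a fresh fair coin, so $U_i^*$ is uniform.

Let $S$ be finite. For $i\in S$, take either all $g_i=1_{(-\infty,x_i]}$ or all $g_i=1_{(x_i,\infty)}$, and let $g_i=1$ for $i\notin S$. Put $Y_l=\prod_i\bar g_i(D_l(i))$. Given $\mathcal F_{l-1}$, different pairs contribute independent nonnegative factors to $Y_l$. The factor of a pair $i,i'$ in the cell $D$ has conditional mean

$$\bar g_i(D)\bar g_{i'}(D)-d_D(g_i)d_D(g_{i'})\le\bar g_i(D)\bar g_{i'}(D),$$

since $g_i$ and $g_{i'}$ are monotone in the same direction. Hence $\mathbf EY_l\le Y_0=\prod_i\int_0^1g_i$. As $Y_l\to\prod_ig_i(U_i^*)$ almost surely and boundedly, both ND inequalities follow. □

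We combine this sequence with the triangular weights

$$w_i=\frac{\min(i,n+1-i)}{\sum_{m=1}^n\min(m,n+1-m)},\qquad1\le i\le n.\tag{13}$$

They satisfy $0\le w_i\le4/n$ and $|w_{i+1}-w_i|\le4/n^2$ for all $i\in\mathbb Z$.

**Lemma 3.2** *Let $g$ have total variation at most $1$ on $(0,1)$, and let $Z=\sum_iw_ig(U_i^*)$ with the weights (13). Then $\operatorname{Var}Z\lesssim n^{-2}$. If $g$ also has Lipschitz constant at most $2^j\le n/2$, then $\operatorname{Var}Z\lesssim\delta_{j,n}$.*

*Proof* Put $Z_l=\sum_iw_i\bar g(D_l(i))$, so that $Z_0=\int g=\mathbf EZ$. The increment $Z_l-Z_{l-1}$ is the sum over pairs of $\pm(w_i-w_{i'})d_D(g)$, with signs that are independent and fair given $\mathcal F_{l-1}$. Thus $(Z_l)$ is a martingale.

At most $n2^{-l}+2$ blocks of level $l$ meet $[1,n]$. Within each, every cell of level $l-1$ carries one pair, and $|w_i-w_{i'}|\le4\min(2^l,n)/n^2$. Since $\sum_D|d_D(g)|\le1$,

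$$\mathbf E(Z_l-Z_{l-1})^2\lesssim\frac{\min(2^l,n)}{n^3}\max_D|d_D(g)|.\tag{14}$$

Choose $m$ with $n\le2^m<2n$. By (14), $\operatorname{Var}Z_m\lesssim n^{-2}$. Each cell of level $m$ is used by at most two indices in $[1,n]$, so $|Z-Z_m|\le8/n$ almost surely. This proves the first claim.

In the Lipschitz case, $Z_l\to Z$ uniformly and $\max_D|d_D(g)|\lesssim\min(1,2^{j-l})$. Hence

$$\operatorname{Var}Z\lesssim n^{-3}\sum_{l\ge1}\min(2^l,n)\min(1,2^{j-l})\lesssim\delta_{j,n}.\qquad\square$$

**Theorem 3.1** *Let $f$ be any density on $[0,1]$ and $X_i=F^{-1}(U_i^*)$. Then $(X_i)$ is stationary and ND with density $f$, and the weights (13) give $V_j\lesssim4^j/n^2$. If moreover $\inf_{[0,1]}f>0$, then for $n\ge2^{j+1}$,*

$$W_j\lesssim\delta_{j,n},\qquad V_j\lesssim4^j\delta_{j,n},$$

*with constants depending only on $\inf f$ and the wavelets.*

*Proof* The first assertion follows from Lemma 3.1, because $\{X_i\le x\}=\{U_i^*\le F(x)\}$ almost surely.

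The functions $T_{j,z}\circ F^{-1}$ and $2^{-j/2}\phi_{j,k}\circ F^{-1}$ have total variation $O(1)$. When $\inf f>0$, their Lipschitz constants are $O(2^j)$. Apply Lemma 3.2 to them, and use $W_j=\int_0^1Q(T_{j,z})\,dz$ and $V_j=\sum_kQ(\phi_{j,k})$. □

*Remark 3.1* For each density bounded above and away from zero, the bound on $W_j$ in (11) is thus attained at all admissible $j$ and $n$. The product bound is attained whenever $2^j\le n^\eta$ for a fixed $\eta<1$, since then $\ln(n/2^j)\sim\ln n$.

## 4 Convergence rates

Fix $0<s<t$, $2\le r\le\infty$, $1\le q\le\infty$ and a sufficiently large $L$. Let $\mathcal B$ be the set of densities with $\|f\|_{srq}\le L$, and let $\mathcal B_+=\{f\in\mathcal B:f\ge\frac12\}$.

The observations are $X_i=F^{-1}(U_i)$, where $U=(U_i)$ has uniform marginals and a law that does not depend on $f$. Put $\varepsilon_n=n^{-3}\ln n$. The statements below hold for all large $n$, and the constants in Theorems 4.1 and 4.2 may depend on $U$.

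Since $r\ge2$, we have $\|\beta_{j\cdot}\|_2\le L2^{-js}$ on $\mathcal B$. Also $F(z)-\mathbf E\hat F_j(z)=\int(1_{[0,z]}-T_{j,z})(f-P_jf)$. With (2) and Young's inequality, this gives

$$\|f-P_jf\|_2\lesssim2^{-js},\qquad\|F-\mathbf E\hat F_j\|_2\lesssim2^{-j(s+1)}.\tag{15}$$

**Lemma 4.1** *Let $V_l,W_l$ be computed at $f=1$. For all large $l$, all $j\ge J$ and all weights,*

$$\sup_{f\in\mathcal B_+}\mathbf E\|\hat f_j-f\|_2^2\gtrsim\min(2^{-2ls},V_l),\qquad\sup_{f\in\mathcal B_+}\mathbf E\|\hat F_j-F\|_2^2\gtrsim\min(2^{-2l(s+1)},W_l).$$

*Proof* For $j>l$, take $f=1$ and use (4). For $j\le l$, take

$$f=1+c\,2^{-l(s+1/2)}\sum_k\psi_{l,k},$$

summing over $\sim2^l$ interior wavelets supported in disjoint intervals. If $c$ is small, then $f\in\mathcal B_+$, and $P_jf=1$. The primitive of $\psi_{l,k}$ is supported in the same interval and has $L^2$ norm $\sim2^{-l}$. So the two squared biases have orders $2^{-2ls}$ and $2^{-2l(s+1)}$. □

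**Theorem 4.1** *For every stationary ND sequence $U$,*

$$\inf_{j,w}\sup_{f\in\mathcal B_+}\mathbf E\|\hat F_j-F\|_2^2\gtrsim\Big(\frac{\ln n}{n^3}\Big)^{\frac{2s+2}{2s+3}}.$$

*This order is attained by $U^*$ with the weights (13) and $2^j\sim\varepsilon_n^{-1/(2s+3)}$.*

*Proof* Let $2^l\sim\varepsilon_n^{-1/(2s+3)}$. As $3/(2s+3)<1$, we have $\ln(n/2^l)\sim\ln n$. Therefore

$$\delta_{l,n}\sim2^l\varepsilon_n\sim2^{-2l(s+1)}\sim\varepsilon_n^{\frac{2s+2}{2s+3}}.$$

The lower bound follows from Lemma 4.1 and Theorem 2.2, and the upper bound from (15) and Theorem 3.1. □

For a stationary ND sequence $U$, let $j_*$ be the level in Theorem 2.2 for $f=1$. That theorem shows $V_{j_*}\gtrsim\varepsilon_n$. We call $U$, together with a choice of weights for each $n$, *coarsely optimal* if $V_{j_*}\lesssim\varepsilon_n$ at $f=1$.

**Theorem 4.2** *Let $U$ be stationary and ND. Choose weights for each $n$, and put $\mathcal R_n=\inf_j\sup_{f\in\mathcal B_+}\mathbf E\|\hat f_j-f\|_2^2$.*

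(i) *The sequence $U^*$ with the weights (13) is coarsely optimal, and $\mathcal R_n\lesssim\varepsilon_n^{2s/(2s+3)}$.*

(ii) *Every coarsely optimal scheme has $\mathcal R_n\gtrsim\varepsilon_n^{2s/(2s+3)}$.*

(iii) *If $s>1$, every scheme has $\mathcal R_n\gtrsim\varepsilon_n^{2s/(2s+1)}$.*

*Proof* With $l$ as in the previous proof, $8^l\varepsilon_n\sim2^{-2ls}\sim\varepsilon_n^{2s/(2s+3)}$. Part (i) follows from Theorem 3.1 and (15).

For (ii), the product bound in (11) gives $V_l\gtrsim\delta_{l,n}^3/\varepsilon_n^2\sim8^l\varepsilon_n$, and Lemma 4.1 applies.

For (iii), take $2^l\sim\varepsilon_n^{-1/(2s+1)}$ instead. Since $3/(2s+1)<1$, Theorem 2.2 gives $V_l\gtrsim2^l\varepsilon_n\sim2^{-2ls}$, and Lemma 4.1 applies again. □

These fast rates require a density bounded away from zero. On the whole ball, a different obstruction appears first, whatever the dependence.

**Theorem 4.3** *For every random vector $(U_1,\dots,U_n)$ with uniform marginals and every estimator $\hat f$,*

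$$\sup_{f\in\mathcal B}\mathbf E\|\hat f-f\|_2^2\gtrsim n^{-\frac{2s}{s+1}}.$$

*This order is attained by $\hat f_j$ with $U^*$, the weights (13) and $2^j\sim n^{1/(s+1)}$.*

*Proof* The upper bound follows from (15) and $V_j\lesssim4^j/n^2$.

For the lower bound we use Assouad's method (see [18]). Let $b$ be a smooth density on $\mathbb R$ supported in $[0,1]$. Put $N=\lceil n^{1/(s+1)}\rceil$, $h=1/(4N)$ and $\mu=1/(2n)$. For $\xi\in\{0,1\}^N$, define the density

$$f_\xi(x)=2(1-N\mu)b(2x)+\frac\mu h\sum_{k=0}^{N-1}b\Big(\frac{x-1/2}h-2k-\xi_k\Big).$$

The second term is $O(h^s)$ and its $t$th derivative is $O(h^{s-t})$. Its wavelet coefficients therefore satisfy

$$2^{j(s+\frac12-\frac1r)}\|\beta_{j\cdot}\|_r\lesssim\min\{(2^jh)^s,(2^jh)^{s-t}\}.$$

Hence $f_\xi\in\mathcal B$ when $L$ is large.

The distribution function $F_\xi$ maps $I_k=[\frac12+2kh,\frac12+2(k+1)h]$ onto an interval $E_k$ of length $\mu$ that does not depend on $\xi$. If $\xi$ and $\xi'$ differ only in coordinate $k$, then $F_\xi^{-1}=F_{\xi'}^{-1}$ outside $E_k$. By the union bound, with probability at least $1-n\mu=\frac12$ no $U_i$ lies in $E_k$, and then the two samples coincide. Thus

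$$\mathbf E_\xi\int_{I_k}(\hat f-f_\xi)^2+\mathbf E_{\xi'}\int_{I_k}(\hat f-f_{\xi'})^2\ge\tfrac14\|f_\xi-f_{\xi'}\|_2^2\gtrsim\frac{\mu^2}h .$$

Averaging over $\xi$ and summing over $k$ bounds the maximal risk below by a multiple of $N\mu^2/h\sim n^{-2s/(s+1)}$. □

*Remark 4.1* For $s=2$, independent samples give squared risk $n^{-4/5}$ [7]. Theorem 4.3 shows that the exponent $4/3$, found in [3] for stratified samples, cannot be improved on $\mathcal B$ by any design. On $\mathcal B_+$, Theorem 4.2 improves it to $12/7$, up to a logarithm, along a single stationary ND sequence.

*Remark 4.2* Theorems 4.1 and 4.2 concern the weighted estimators $\hat F_j$ and $\hat f_j$, not arbitrary functions of the sample. We do not know whether a scheme that gives up coarse optimality can reach the bound in Theorem 4.2(iii).

## References

1. Adenstedt, R.K.: On large-sample estimation for the mean of a stationary random sequence. Ann. Stat. **2**, 1095–1107 (1974)
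2. Ahmed, A.G.M., Wonka, P.: Optimizing dyadic nets. ACM Trans. Graph. **40**(4) (2021)
3. Ben Abdellah, A., L'Ecuyer, P., Owen, A.B., Puchhammer, F.: Density estimation by randomized quasi-Monte Carlo. SIAM/ASA J. Uncertain. Quantif. **9**, 280–301 (2021)
4. Cohen, A., Daubechies, I., Vial, P.: Wavelets on the interval and fast wavelet transforms. Appl. Comput. Harmon. Anal. **1**, 54–81 (1993)
5. Das, S., Yorke, J.A.: Super convergence of ergodic averages for quasiperiodic orbits. Nonlinearity **31**, 491–501 (2018)
6. Dick, J.: Higher order scrambled digital nets achieve the optimal rate of the root mean square error for smooth integrands. Ann. Stat. **39**, 1372–1398 (2011)
7. Donoho, D.L., Johnstone, I.M., Kerkyacharian, G., Picard, D.: Density estimation by wavelet thresholding. Ann. Stat. **24**, 508–539 (1996)
8. Doosti, H., Chaubey, Y.P.: Wavelet linear density estimation for negatively dependent random variables. Curr. Dev. Theory Appl. Wavelets **1**, 57–64 (2007)
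9. Ghosh, S., Krishnapur, M.: Rigidity hierarchy in random point fields: random polynomials and determinantal processes. Commun. Math. Phys. **388**, 1205–1234 (2021)
10. Lehmann, E.L.: Some concepts of dependence. Ann. Math. Stat. **37**, 1137–1153 (1966)
11. Lemieux, C.: Negative dependence, scrambled nets, and variance bounds. Math. Oper. Res. **43**, 228–251 (2018)
12. Nash, J.: Continuity of solutions of parabolic and elliptic equations. Am. J. Math. **80**, 931–954 (1958)
13. Newman, C.M.: Asymptotic independence and limit theorems for positively and negatively dependent random variables. In: Inequalities in Statistics and Probability, IMS Lecture Notes Monogr. Ser. **5**, 127–140 (1984)
14. Niederreiter, H.: Random Number Generation and Quasi-Monte Carlo Methods. SIAM, Philadelphia (1992)
15. Owen, A.B.: Monte Carlo variance of scrambled net quadrature. SIAM J. Numer. Anal. **34**, 1884–1910 (1997)
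16. Owen, A.B.: Scrambled net variance for integrals of smooth functions. Ann. Stat. **25**, 1541–1562 (1997)
17. Roth, K.F.: On irregularities of distribution. Mathematika **1**, 73–79 (1954)
18. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer, New York (2009)
19. Wiart, J., Lemieux, C., Dong, G.Y.: On the dependence structure and quality of scrambled $(t,m,s)$-nets. arXiv:1903.09877
20. Xu, J.: Convergence rates of wavelet density estimation for negatively dependent sample. J. Inequal. Appl. **2019** (2019)
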